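# A $d\sqrt{k}$ LOWER BOUND FOR SOLVING EVERY TASK IN LOW-RANK MULTI-TASK REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much a shared representation can save in multi-task Reinforcement Learning when every task, and not only the average task, must be solved to accuracy $\alpha$. We consider $M$ linear mixture MDPs of dimension $d$ and horizon at least two whose parameters have rank at most $k$, where $k\ge2$, with no assumption of task diversity. We prove that $\widetilde\Omega(M(d\sqrt k+k^2)/\alpha^2)$ trajectories are necessary. Thus each task pays for the ambient dimension, multiplied by $\sqrt k$, however many tasks there are. We give an algorithm that matches the bound up to logarithms when the horizon is constant, $M\ge d^7$ and $\alpha\le cd^{-4}$. For the general Low-rank Multi-task Bilinear class, we give a rank-one example in which solving every task costs $\Omega(Md\log|\mathcal G|/\alpha^2)$ trajectories, where $\mathcal G$ is the joint hypothesis class.

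## 1 INTRODUCTION

A shared representation is meant to be paid for once. After it has been learned from many tasks, a further task should cost about as much as a problem in the small dimension $k$.

Anonymous (n.d.) studies this idea in Reinforcement Learning (RL) through the Low-rank Multi-task Bilinear class. For linear mixture MDPs, Corollary 5.4 of that paper makes the sum of the $M$ sub-optimalities at most $\epsilon=M\alpha$ with

$$\widetilde O\big(H^6(Mdk+d^2k)/\alpha^2\big)\tag{1}$$

trajectories. The paper attributes the remaining dependence on $d$ to the estimation of a $d\times k$ matrix. It compares (1) with solving each task separately to accuracy $\alpha$. That baseline has a stronger guarantee, since it leaves no task with error above $\alpha$. We ask how far the per-task cost $dk$ in (1) can be reduced while keeping the baseline's guarantee.

For $k\ge2$ we prove a lower bound of order $d\sqrt k+k^2$ per task, up to logarithms. We match it for constant horizon, polynomially many tasks and small $\alpha$. In that regime, and for $k\le d^{2/3}$, the rate (1) can be improved by a factor $\sqrt k$ with a guarantee for every task, and by no larger polynomial factor. The lower bound concerns this guarantee. It is not a lower bound for average sub-optimality $\alpha$.

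The obstacle is verification. One task may use a direction of the representation that no other task uses, so each task must be checked. The task's own unknown coefficients hide that direction and make the check $\sqrt k$ times more expensive.

**Notations** The letters $c,C$ denote positive absolute constants. $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide logarithms of $M,d,H,R,1/\alpha,1/\delta$ and other accuracy parameters. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{dist}$ for distance in the supremum norm.

**Roadmap** Section 2 fixes the model. Sections 3 and 4 describe the hard instances and the algorithm. Section 5 states the results and Section 6 explains the main argument. Full proofs are in Appendices A–C.

### 1.1 Related Work

**General function approximation** Bellman rank (Jiang et al., 2017) and Bilinear classes (Du et al., 2021) permit sample-efficient RL in large state spaces. Our model estimation step combines likelihood confidence sets (Liu et al., 2023), Hellinger inequalities (Foster et al., 2021) and a volume argument in the style of Jiang et al. Estimation for all policies in total variation is studied by Chen et al. (2022).

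**Multi-task bandit and RL** For linear bandits, Hu et al. (2021) prove total regret $\widetilde O(M\sqrt{dkT}+d\sqrt{kMT})$ and a lower bound $\Omega(Mk\sqrt T+d\sqrt{kMT})$. These correspond to per-task costs $dk$ and $k^2$. Yang et al. (2022) and Du et al. (2023) remove $d$ from the leading per-task term, the latter with a guarantee for every task. Both assume that the tasks are diverse in all $k$ directions. Duong et al. (2024; 2026) drop diversity and bound total regret on ellipsoidal action sets. Like the first of these two papers, we search over a net of subspaces.

**Verification and testing** Zhu et al. (2022) observe, using one hidden arm, that verifying a low-dimensional model requires examining all coordinates. With the usual $k$-dimensional bound, this idea gives $d+k^2$ per task. We know of no stronger earlier lower bound for our problem. Nearly orthogonal actions are a standard device in RL lower bounds (Du et al., 2020). Square-root dependence on dimension is classical in testing (Ingster & Suslina, 2003; Chen & Qin, 2010). Here it is the square root of the nuisance dimension, and it survives adaptive sampling.

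## 2 PRELIMINARIES

There are $M$ episodic MDPs with horizon $H$, fixed initial states and rewards in $[0,1]$. State and action sets are finite but arbitrarily large. We write $V_m^\pi$ for the value of a deterministic policy $\pi$ in task $m$, and $V_m^*$ for the optimal value. The next two models are those of Anonymous (n.d.).

**Definition 2.1 (Low-rank linear mixture model).** For known features $\phi_m,\psi_m$ with values in $\mathbb R^d$,
$$\mathbb P_{m,h}(s'|s,a)=\langle\theta^*_{m,h},\phi_m(s,a,s')\rangle,\qquad r_{m,h}(s,a)=\langle\theta^*_{m,h},\psi_m(s,a)\rangle .$$
Here $\theta^*_{m,h}=B^*_h\nu^*_{m,h}$ with unknown $B_h^*\in\mathbb R^{d\times k}$ and $\nu^*_{m,h}\in\mathbb R^k$. The quantities $\|\theta^*_{m,h}\|$, $\|\psi_m(s,a)\|$ and $\sum_{s'}\|\phi_m(s,a,s')\|$ are at most a known $R\ge1$.

**Definition 2.2 (Low-rank Multi-task Bilinear class).** Each $g\in\mathcal G$ specifies Q-functions and greedy policies $\pi_{m,g}$, and some $g^*$ specifies the optimal ones. There are maps $X_{m,h}(g)\in\mathbb R^d$ and $W_{m,h}(g)=B_h(g)v_{m,h}(g)$, with $B_h(g)\in\mathbb R^{d\times k}$. The maps $X,B,v$ belong to known classes $\mathcal X,\mathcal B,\mathcal V$. Put $A_{m,h}(f,g)=\langle W_{m,h}(g)-W_{m,h}(g^*),X_{m,h}(f)\rangle$.

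1. The expected step-$h$ Bellman error of $g$ under $\pi_{m,g}$ is at most $|A_{m,h}(g,g)|$ in absolute value.
2. A known discrepancy function has mean $A_{m,h}(f,g)$ when $\pi_{m,f}$ is followed before step $h$ and an estimation policy acts at step $h$.

**Definition 2.3.** A learner chooses tasks and actions adaptively and may randomize. It *solves every task with budget $N$* if it uses at most $N$ trajectories in total and, on every instance, returns policies with $\max_m(V_m^*-V_m^{\pi_m})\le\alpha$ with probability at least $0.9$.

## 3 A HARD MULTI-TASK LINEAR MIXTURE MODEL

Give each action $a$ a vector $f_a\in\mathbb R^{d-1}$. From the initial state, $a$ leads to a good state with probability $\frac12+\mu(a)$, where $\mu(a)=\langle f_a,\vartheta\rangle$, and to a bad state otherwise. The good state pays $1$. Both lead to an absorbing state, and all other rewards are zero.

This is a linear mixture MDP with parameter $(1,\vartheta)$. The first transition has features $(\frac12,\pm f_a)$, and all other features are multiples of the first basis vector. A trajectory is one pull of a Bernoulli linear bandit.

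The main construction assumes $C_0\log^2d\le k\le d^{2/3}$ for a large constant $C_0$, which forces $d$ to be large. Set
$$p=k-2,\qquad q=d-k+1,\qquad \ell=\lfloor\sqrt p/40\rfloor,\qquad A=\lfloor e^\ell\rfloor .$$
Then $p\le q$, $\ell^3\le q$ and $\ell\ge16\log q$. We take $f_a=(u_a,x_a)\in\mathbb R^p\times\mathbb R^q$ for $a\in[A]$. For a set $J$ of actions, $U_J$ and $X_J$ have rows $u_a$ and $x_a$, $a\in J$. Let $\gamma=\mathcal N(0,I_q/q)$.

**Lemma 3.1.** *The vectors can be chosen so that the following hold.*

- **(G1)** *If $|J|\le3\ell$, both $U_JU_J^\top$ and $X_JX_J^\top$ have diagonal entries in $[\frac34,\frac54]$ and off-diagonal part of Frobenius norm at most $\frac14$.*
- **(G2)** *If $|J|=q$ and $\Pi$ is an orthogonal projection of rank $\ell$, then $\|X_J\Pi\|_F^2\le16\ell$.*
- **(G3)** *The empirical distribution $\widehat\gamma$ of the $x_a$ satisfies $|\widehat\gamma(F>0)-\gamma(F>0)|\le Cqe^{-\ell/2}$ for every polynomial $F$ of degree at most two.*

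An ordinary task has $\vartheta$ supported on the first $p$ coordinates. At most one task is exceptional and also has a component $8\alpha x_a$ in the last $q$ coordinates, for an unknown action $a$. The parameters of all tasks therefore have rank at most $1+p+1=k$.

## 4 REPRESENTATION LEARNING WITH CERTIFICATION

The algorithm uses two single-task procedures. Let $v(\pi)=V^\pi/H$, and stack the task's parameters as $\theta^*\in\mathbb R^{dH}$. The first procedure turns the MDP into a nearly linear bandit whose arms are policies.

**Lemma 4.1.** *For $\zeta,\delta\in(0,1)$, a procedure $\mathrm{Estimate}(\zeta)$ uses $\widetilde O(H^6d^4/\zeta)$ trajectories. It returns a model $\widehat\theta$, its scaled values $\widehat v$, and vectors $\varphi(\pi)$ of norm at most $4RH$. With probability $1-\delta$, for all $\pi$,*
$$|v(\pi)-\widehat v(\pi)|\le\sqrt\zeta,\qquad |v(\pi)-\widehat v(\pi)-\langle\varphi(\pi),\theta^*-\widehat\theta\rangle|\le24H\zeta .$$

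Let $\mathcal F$ be the span of the function $\widehat v-\langle\varphi,\widehat\theta\rangle$ and all functions $\langle\varphi,\theta\rangle$. For $B=(B_1,\dots,B_H)$, define $\mathcal U_B\subseteq\mathcal F$ in the same way, with each $\theta_h$ restricted to the column space of $B_h$. The second procedure uses a proposed subspace without trusting it.

**Lemma 4.2.** *Consider finitely many arms with observations in $[0,1]$ and mean function $v$. Let $\mathcal U\subseteq\mathcal F$ be known function spaces of dimensions at most $K$ and $D$, where $1\le K\le D$. Let $\bar\alpha\le1$ and $\zeta=\bar\alpha/(200D)$, and suppose $\mathrm{dist}(v,\mathcal F)\le\zeta$. A procedure $\mathrm{Certify}(\mathcal U,\mathcal F)$ uses $\widetilde O((D\sqrt K+K^2)/\bar\alpha^2)$ pulls. With probability $1-\delta$, it either rejects or returns an $\bar\alpha$-optimal arm, and it does not reject if $\mathrm{dist}(v,\mathcal U)\le\zeta$.*

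We use $D=dH+1$, $K=kH+1$, $\bar\alpha=\alpha/H$ and this value of $\zeta$.

**Algorithm 1** Representation Learning with Certification

Initialize $\mathcal B$ as a net of the sequences of $H$ matrices of size $d\times k$ with orthonormal columns. Use mesh $\zeta/(32R^2H^2)$ in operator norm. For $m=1,\dots,M$:

1. Run $\mathrm{Estimate}(\zeta/(200H))$ and form $\mathcal F$ and the spaces $\mathcal U_B$.
2. Up to $\lceil\log_2(2M/\delta)\rceil$ times, draw $B$ uniformly from $\mathcal B$ and run $\mathrm{Certify}(\mathcal U_B,\mathcal F)$. If a policy is returned, output it and go to the next task.
3. If all calls reject, run $\mathrm{Estimate}(\zeta^2/16)$ to get values $\widetilde v$. Output a maximizer of $\widetilde v$. Using the spaces from Step 1, delete every $B$ with $\mathrm{dist}(\widetilde v,\mathcal U_B)>\zeta/2$.

Step 3 is a form of halving (Littlestone, 1988). We make no claim of computational efficiency.

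## 5 MAIN THEORY

**Theorem 5.1 (Lower bound).** *Let $M\ge1$, $H\ge2$, $2\le k\le d$, $R\ge4d$ and $0<\alpha\le c$. Any learner that solves every task in the low-rank linear mixture model has budget*
$$N\ge\frac{c\,M(d\sqrt k+k^2)}{\alpha^2\log^{3/2}(d/\alpha)} .$$
*This holds even when all tasks have the same features.*

**Theorem 5.2 (Upper bound).** *In the low-rank linear mixture model, let $\alpha,\delta\in(0,1)$. With probability $1-\delta$, Algorithm 1 returns an $\alpha$-optimal policy for every task, and its number of trajectories is*
$$\widetilde O\left(\frac{H^4M(d\sqrt k+k^2)}{\alpha^2}+\frac{H^{11}d^7k}{\alpha^2}+\frac{H^9d^5M}{\alpha}\right).$$

Stopping the algorithm at this count gives a fixed budget. Comparing the terms then yields the following.

**Corollary 5.3.** *Fix $H\ge2$ and $R=4d$. For $2\le k\le d$, $M\ge d^7$ and $\alpha\le cd^{-4}$, the smallest budget that solves every task is $\widetilde\Theta(M(d\sqrt k+k^2)/\alpha^2)$.*

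For the general class, Theorem 5.3 of Anonymous (n.d.) states a cost of $\widetilde O(H^6d(Mk+\log(|\mathcal G||\mathcal V||\mathcal B||\mathcal X|))/\alpha^2)$ for average error $\alpha$. The term $\log|\mathcal G|$ is paid only once. This sharing is lost when every task must be solved.

**Theorem 5.4 (General function approximation).** *Let $M,d\ge1$, $\alpha\le1/8$ and $J\ge\max(100,Md)$. There is a family of Low-rank Multi-task Bilinear instances with $H=3$, $k=1$, discrepancies bounded by $2$, $|\mathcal B|=|\mathcal X|=1$ and $|\mathcal V|=|\mathcal G|=MdJ$, on which solving every task requires $N\ge cMd\log|\mathcal G|/\alpha^2$.*

**Remark 5.5.** In the construction of Section 3, the learner knows a subspace of dimension $k-1$ containing all tasks but at most one. The cost $d\sqrt k$ therefore arises as soon as the rank bound exceeds the rank of the ordinary tasks by one. Diversity in all $k$ directions excludes this possibility.

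## 6 TECHNIQUE OVERVIEW

The main step is a testing bound with Gaussian noise. Fix $\beta>0$ and draw $w\sim\mathcal N(0,\tau^2I_p)$ once, where $\tau^2=\beta^2/(320\ell)$. Pulling action $a$ returns $\langle u_a,w\rangle+\langle x_a,z\rangle$ plus independent standard normal noise. Let $P_z$ be the law of the transcript with $w$ integrated out, and let $\overline P=A^{-1}\sum_aP_{\beta x_a}$.

**Proposition 6.1.** *Use the actions of Lemma 3.1. For a small constant $c_1$, every adaptive strategy with at most $n=c_1q\ell/(\beta^2\sqrt{\log q})$ pulls has $\mathrm{TV}(P_0,\overline P)\le0.1$.*

The proof rests on three observations.

**The task's coefficients prevent concentration of effort.** Without $w$, repeating one typical action about $q/\beta^2$ times would detect $z$. But $w$ can imitate the effect of $z$ on the $\ell$ most pulled actions. Consequently the information matrix $S$ for $z$ has norm $O(n/\ell)$ under every design.

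**The first-order evidence cancels.** Against a Gaussian prior on $z$, the first-order term of the log-likelihood ratio has mean zero. The remaining term is a multiple of $\eta^\top S\eta$, where $\eta$ is the score.

**Adaptivity cannot align the design with the score.** The norm bound alone gives $\mathbb E\,\eta^\top S\eta=O(n^2/\ell)$. We improve it to $\widetilde O(n^2/\ell^2)$. Fewer than $q$ of the $e^\ell$ actions ever accumulate much information. We start a separate martingale for each of these when it crosses a threshold.

## 7 CONCLUSION

For $k\ge2$, constant horizon, many tasks and high accuracy, solving every low-rank linear mixture task costs $\widetilde\Theta((d\sqrt k+k^2)/\alpha^2)$ trajectories per task. The optimal dependence on $H$ and the optimal size of the last two terms in Theorem 5.2 remain open.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

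Anonymous. Provably efficient multi-task reinforcement learning in large state spaces. Manuscript, n.d.

F. Chen, S. Mei, and Y. Bai. Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745, 2022.

S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*, 2010.

S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.

Y. Du, L. Huang, and W. Sun. Multi-task representation learning for pure exploration in linear bandits. arXiv:2302.04441, 2023.

T. Duong, Z. Wang, and C. Zhang. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. *NeurIPS*, 2024.

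T. Duong, Z. Wang, and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

O. Goldreich. *Introduction to Property Testing*. Cambridge, 2017.

J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

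Q. Liu, P. Netrapalli, C. Szepesvári, and C. Jin. Optimistic MLE. *STOC*, 2023.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

J. Yang, Q. Lei, J. Lee, and S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.

Y. Zhu, J. Katz-Samuels, and R. Nowak. Near instance optimal model selection for pure exploration linear bandits. *AISTATS*, 2022.

## A PROOF OF THE LOWER BOUND

### A.1 Proof of Lemma 3.1

Draw all $u_a\sim\mathcal N(0,I_p/p)$ and $x_a\sim\gamma$ independently. The diagonal bounds in (G1) fail with probability at most $4Ae^{-cp}$.

Fix $3\ell$ of the vectors $u_a$ and call them $g_1,\dots,g_{3\ell}$. Let $\Pi_i$ project onto the span of $g_1,\dots,g_{i-1}$. Then $\chi=p\sum_i\|\Pi_ig_i\|^2$ is chi-squared with $\nu\le4.5\ell^2$ degrees of freedom, so
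$$\Pr(\chi>24\ell^2)\le2^{\nu/2}e^{-6\ell^2}\le e^{-4\ell^2}.$$
There are at most $e^{3\ell^2}$ tuples, so with probability $1-e^{-\ell^2}$ all have $\chi\le24\ell^2$. If $F$ is the off-diagonal Frobenius norm, the Gram matrix has norm at most $\frac54+F$. Hence
$$F^2=2\sum_i\sum_{j<i}\langle g_j,\Pi_ig_i\rangle^2\le2(\tfrac54+F)\chi/p\le0.03(\tfrac54+F),$$
which forces $F\le\frac14$. The same argument applies to the $x_a$ because $q\ge p$.

For (G2), the function $\max_\Pi\|X_J\Pi\|_F$ is 1-Lipschitz in $X_J$. Its mean is at most $\sqrt\ell\,\mathbb E\|X_J\|\le2\sqrt\ell$. By Gaussian concentration it exceeds $4\sqrt\ell$ with probability at most $e^{-2q\ell}$. There are at most $e^{q\ell}$ sets $J$.

For (G3), positivity sets of quadratics have VC dimension $O(q^2)$. For a class of VC dimension $V$, the expected uniform deviation from $A$ samples is at most $C\sqrt{V/A}$ (Vershynin, 2018, Section 8.3). So (G3) holds with probability at least $\frac12$, and all three properties hold together with positive probability. ∎

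### A.2 The information matrix

We may condition on the strategy's randomness and assume it makes $\lfloor n\rfloor$ pulls. Let $U,X$ have rows $u_{a_t},x_{a_t}$, let $y$ list the observations, and put $\Sigma=I+\tau^2UU^\top$. Integrating out $w$ gives
$$\frac{dP_z}{dP_0}=\exp\big(\langle z,\eta\rangle-\tfrac12z^\top Sz\big),\qquad \eta=X^\top\Sigma^{-1}y,\quad S=X^\top\Sigma^{-1}X.\tag{2}$$

Write $\Sigma=LL^\top$ for the Cholesky factorization. Row $t$ of $L^{-1}X$, denoted $\widetilde x_t$, depends only on $a_1,\dots,a_t$. Under $P_0$, the innovation $\xi_t=(L^{-1}y)_t$ is standard normal given the past and $a_t$. Thus
$$\eta=\sum_t\widetilde x_t\xi_t,\qquad S=\sum_t\widetilde x_t\widetilde x_t^\top,\qquad \mathbb E_0\|\eta\|^2=\mathbb E_0\operatorname{tr}S,\qquad \operatorname{tr}S\le\tfrac54n.\tag{3}$$

Define $Z(v)=\max_{|J|\le\ell}\|X_Jv\|^2$. Since $\ell^2\le q^{2/3}$, we have $\tau^{-2}\le n/\ell^2$ once $C_0$ is large in terms of $c_1$.

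**Lemma A.1.** *For every sequence of at most $n$ pulls:*

- *(a) $v^\top Sv\le5(n/\ell)Z(v)$ for all $v$, and $\|S\|\le8n/\ell$;*
- *(b) $\sum_{a\in J}x_a^\top Sx_a\le6n/\ell$ whenever $|J|\le\ell$;*
- *(c) fewer than $q$ actions have $x_a^\top Sx_a>128n/q$.*

*Proof.* Let $n_a$ count the pulls of $a$. The ridge regression identity gives
$$v^\top Sv=\min_{w'}\Big\{\sum_an_a(\langle x_a,v\rangle-\langle u_a,w'\rangle)^2+\tau^{-2}\|w'\|^2\Big\}.$$
Let $T$ consist of the $\ell$ most pulled actions, and let $K\supseteq T$ have size at most $2\ell$. Outside $K$, the weights $n_a$ are at most $n/\ell$ and sum to at most $n$. A nonnegative sum with these weights is therefore at most $n/\ell$ times the sum of its $\ell$ largest unweighted terms.

Put $G=U_KU_K^\top$, so that $\|G^{-1}\|\le2$. The choice $w'=U_K^\top G^{-1}X_Kv$ cancels every term with $a\in K$. Apply it to each column of a matrix $V$. With $I$ ranging over sets of at most $\ell$ actions outside $K$,
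$$\operatorname{tr}(V^\top SV)\le\frac{2n}\ell\max_I\|X_IV\|_F^2+\frac{2n}\ell\max_I\|U_IU_K^\top G^{-1}X_KV\|_F^2+\frac{2n}{\ell^2}\|X_KV\|_F^2 .$$
By (G1), $\|U_IU_K^\top\|_F\le\frac14$. So the middle term is at most $\frac n{2\ell}\|X_KV\|^2$.

For (a), take $V=v$ and $K=T$, and note that $Z(v)\le\frac32\|v\|^2$.

For (b), take $V=X_J^\top$ and $K=T\cup J$. Then (G1) gives $\|X_IV\|_F\le\frac14$, $\|X_KV\|\le\frac32$ and $\|X_KV\|_F^2\le\frac94\ell$.

For (c), the matrix $\frac\ell{8n}S$ has eigenvalues in $[0,1]$ and trace at most $\ell$. By Ky Fan's maximum principle and (G2), every $J$ of size $q$ has $\operatorname{tr}(SX_J^\top X_J)\le\frac{8n}\ell\cdot16\ell=128n$. ∎

**Lemma A.2.** $\mathbb E_0Z(\eta)\le C(n/\ell)\log q$.

*Proof.* Let $b=128n/q$. Let $t_a$ be the first time $t$ at which $\sum_{i\le t}\langle x_a,\widetilde x_i\rangle^2>b$, or infinity if there is none. Whether $t_a\le t$ is known before $\xi_t$ is drawn. Split
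$$\langle x_a,\eta\rangle=Y_a+Y_a',$$
where $Y_a$ collects the terms of (3) with $t<t_a$.

Each $Y_a$ has predictable quadratic variation at most $b$, so it is sub-Gaussian with variance proxy $b$. Therefore $\mathbb E_0\max_aY_a^2\le Cb\ell$.

By Lemma A.1(c), fewer than $q$ actions have finite $t_a$. List them in order of $t_a$, breaking ties by index. Let $W_i$ be the variable $Y'_a$ of the $i$-th listed action, or zero if there is none. Its coefficients on the $\xi_t$ are predictable. Its predictable quadratic variation $V_i$ is at most $x_a^\top Sx_a\le6n/\ell$.

We use the method of mixtures (see Abbasi-Yadkori et al., 2011). Integrating $\mathbb E_0e^{\lambda W_i-\lambda^2V_i/2}=1$ over $\lambda\sim\mathcal N(0,1/b)$ gives
$$\mathbb E_0\left[\sqrt{\frac b{b+V_i}}\,\exp\frac{W_i^2}{2(b+V_i)}\right]=1 .$$
The square root is at least $1/q$. So $\Gamma=\max_{i\le q}W_i^2/(b+V_i)$ satisfies $\mathbb E_0e^{\Gamma/2}\le q^2$, and $\mathbb E_0\Gamma\le4\log q$.

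By Lemma A.1(b), $\sum_{a\in J}(Y'_a)^2\le\Gamma(\ell b+6n/\ell)$ for all $|J|\le\ell$. Hence
$$\mathbb E_0Z(\eta)\le Cb\ell^2+C(\ell b+n/\ell)\log q .$$
Finally, $b\ell^2\le128n/\ell$ because $\ell^3\le q$. ∎

### A.3 Proof of Proposition 6.1

Let $Q=\int P_{\beta x}\,\gamma(dx)$ and $\rho^2=\beta^2/q$. Integrating (2),
$$\begin{aligned}\log\frac{dQ}{dP_0}&=-\tfrac12\log\det(I+\rho^2S)+\tfrac{\rho^2}2\eta^\top(I+\rho^2S)^{-1}\eta\\&\ge\tfrac{\rho^2}2(\|\eta\|^2-\operatorname{tr}S)-\tfrac{\rho^4}2\eta^\top S\eta .\end{aligned}$$
The first term on the last line has mean zero by (3). Lemmas A.1(a) and A.2 give
$$\mathrm{KL}(P_0\|Q)\le C\rho^4(n/\ell)^2\log q=Cc_1^2 .$$
By Pinsker's inequality, $\mathrm{TV}(P_0,Q)\le Cc_1$.

It remains to replace $\gamma$ by $\widehat\gamma$. For a fixed transcript, put $F(x)=\exp(\beta\langle x,\eta\rangle-\beta^2x^\top Sx/2)$. Its integrals are $\gamma F=dQ/dP_0$ and $\widehat\gamma F=d\overline P/dP_0$. Property (G3) applies to every set $\{F>t\}$. Integrating over $0<t<e^{3\ell/8}$ and using $\min(F,K)\ge F-F^2/K$,
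$$\widehat\gamma F\ge\gamma F-e^{-3\ell/8}\gamma(F^2)-Cqe^{-\ell/8}.$$
Also $\gamma(F^2)\le e^{2\rho^2\|\eta\|^2}$. By (3) and Markov's inequality, $\rho^2\|\eta\|^2\le\ell/8$ except with $P_0$-probability $10c_1$. Therefore
$$\mathrm{TV}(P_0,\overline P)=\mathbb E_0(1-\widehat\gamma F)_+\le\mathrm{TV}(P_0,Q)+10c_1+Cqe^{-\ell/8}.$$
The last term is at most $C/q$. Choose $c_1$ small and then $C_0$ large. ∎

### A.4 Proof of Theorem 5.1

**Step 1: two standard bounds.** Let $j=k-1$. Use actions $a\in\{\pm1\}^j$ and $\mu(a)=4\alpha\langle a,\omega\rangle/j$, with an independent uniform sign vector $\omega$ for each task. Some task receives at most $N/M$ pulls in expectation.

An $\alpha$-optimal action has at most a fraction $\frac18$ of its signs wrong. So the expected wrong fraction on that task is at most $0.225$. Flipping one sign of $\omega$ costs at most $C\alpha^2/j^2$ in KL divergence per pull. Assouad's argument bounds the same fraction below by $\frac12-\sqrt{C\alpha^2N/(Mj^2)}$. Thus
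$$N\ge cMk^2/\alpha^2.\tag{4}$$

Next let $d\ge3$ and use the $d-1$ coordinate vectors as actions. When all $\mu$ vanish, at least $M(d-2)$ pairs $(m,a)$ are output with probability at most $\frac12$. One of them has at most $N/(M(d-2))$ expected pulls. Raising its mean by $2\alpha$ gives an instance of rank at most two, on which it must be output with probability $0.9$. Pinsker's inequality gives
$$N\ge cMd/\alpha^2.\tag{5}$$

Bounds (4) and (5) prove the theorem unless $C_0\log^2d\le k\le d^{2/3}$. Assume this from now on. Put $\sigma^{-2}=96\log(d/\alpha)$ and $\beta=8\alpha/\sigma$. The number $n$ in Proposition 6.1 then satisfies
$$\frac{c\,d\sqrt k}{\alpha^2\log^{3/2}(d/\alpha)}\le n\le\frac{d^2}{\alpha^2}.$$
It suffices to show $N\ge cMn$. By (4), we may assume that $n\alpha^2$ exceeds a large constant.

**Step 2: a learner gives a test.** Let
$$\mathcal W=\{w:\max_a|\langle u_a,w\rangle|\le\beta/8,\ \|w\|\le\beta\sqrt p\}.$$
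A union bound and Markov's inequality give $\Pr(w\notin\mathcal W)\le2e^{-\ell}+1/(320\ell)\le0.01$.

Draw $w$ conditioned on $\mathcal W$. An ordinary task has $\vartheta=\sigma(w,0)$, so $|\mu|\le\alpha$. An exceptional task has $\vartheta=\sigma(w,\beta x_a)$ with $a$ uniform, so $\mu(a)\ge5\alpha$ and $|\mu|\le11\alpha\le\frac14$. Both satisfy the norm bounds with $R=4d$.

Suppose $N\le Mn/200$. When all tasks are independent and ordinary, some task $m$ receives more than $n/2$ pulls with probability at most $0.01$. Given an unknown task, present it as task $m$ and simulate the others as ordinary tasks. Declare it exceptional if the learner requests more than $n/2$ pulls of it. Otherwise pull the returned action $\lceil C/\alpha^2\rceil\le n/2$ more times, and declare it exceptional if the empirical mean exceeds $\frac12+2.5\alpha$.

By Hoeffding's inequality, an ordinary task is declared exceptional with probability at most $0.02$. With an exceptional task the joint instance still has rank at most $k$. The learner then returns an action with $\mu\ge4\alpha$ with probability $0.9$, so the declaration has probability at least $0.89$.

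**Step 3: passing to Gaussian noise.** From $y\sim\mathcal N(\mu/\sigma,1)$, generate a coin whose bias is $\frac12+\sigma y$ clipped to $[0,1]$. For $|\mu|\le\frac14$, its mean differs from $\frac12+\mu$ by at most $e^{-1/(32\sigma^2)}=(\alpha/d)^3$. Over $n$ pulls this changes any probability by at most $0.01$. Removing the conditioning on $\mathcal W$ costs another $0.01$ under each hypothesis.

The test therefore gives $\mathrm{TV}(P_0,\overline P)\ge0.83$, contradicting Proposition 6.1. ∎

## B PROOF OF THE UPPER BOUND

### B.1 Proof of Lemma 4.1

Replace each observed reward by a coin with that mean, and discard the reward. A trajectory now has $L=2H$ stages, alternating coins and transitions. The average $Y$ of its coins has mean $v(\pi)$. The conditional law $p_{\theta,j}$ of stage $j$ is affine in $\theta$, and changing $\theta$ by $\Delta$ changes it by at most $2R\|\Delta\|$ in $\ell_1$.

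Write $P^\pi_\theta$ for the trajectory law and $\mathsf h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, so that $\mathrm{TV}\le\mathsf h$. For two joint laws of a pair, the triangle inequality through $P_1\otimes Q_{2|1}$ gives
$$\mathbb E_{P_1}\mathsf h^2(P_{2|1},Q_{2|1})\le\big(\mathsf h(P,Q)+\mathsf h(P_1,Q_1)\big)^2\le4\mathsf h^2(P,Q).\tag{6}$$

**A convex substitute for Hellinger distance.** For $p\ge0$, let $\omega(p,x)=x^2/(p+|x|)$, with $\omega(0,0)=0$. It is even and convex in $x$ and at most $|x|$. It satisfies $\omega(p,\lambda x)\ge\lambda^2\omega(p,x)$ for $\lambda\in[0,1]$. When $p+x\ge0$, it also satisfies $\omega/4\le(\sqrt{p+x}-\sqrt p)^2\le2\omega$. Define
$$F_\pi(\Delta)=\sum_j\mathbb E^\pi_{\theta^*}\sum_o\omega\big(p_{\theta^*,j}(o),\,p_{\theta^*+\Delta,j}(o)-p_{\theta^*,j}(o)\big).$$
For a valid model $\theta=\theta^*+\Delta$, let $e_j=\mathbb E^\pi_{\theta^*}\mathsf h^2(p_{\theta^*,j},p_{\theta,j})$ and $\mathsf h_\pi=\mathsf h(P^\pi_{\theta^*},P^\pi_\theta)$. Changing one stage at a time gives $\mathsf h_\pi\le\sum_j\sqrt{e_j}$, and (6) gives $e_j\le4\mathsf h_\pi^2$. Hence
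$$\mathsf h_\pi^2/(2L)\le F_\pi(\Delta)\le16L\mathsf h_\pi^2.\tag{7}$$

**The procedure.** Let $\Theta_0$ be a finite net of the valid parameters, and first suppose $\theta^*\in\Theta_0$. Put
$$D_0=dH,\qquad\iota=\log(2|\Theta_0|/\delta),\qquad b=\zeta/(32LD_0^2),\qquad n_0=\lceil48L\iota/b\rceil .$$
In round $t$, let $\mathcal C_t$ contain the net points whose log-likelihood is within $\iota$ of the maximum. If two of them have squared Hellinger distance above $\zeta$ under some policy $\pi_t$, run that policy $n_0$ times. Otherwise return any $\widehat\theta\in\mathcal C_t$.

Let $\Lambda_\theta$ be the likelihood ratio of $\theta$ to $\theta^*$. Both $\Lambda_\theta$ and $\sqrt{\Lambda_\theta}\exp(\frac12\sum\mathsf h^2)$ are nonnegative supermartingales, where the sum runs over past trajectories. By Ville's inequality, with probability $1-\delta$ they stay below $e^\iota$ for all $\theta\in\Theta_0$. Then $\theta^*\in\mathcal C_t$, and every $\theta\in\mathcal C_t$ has $\sum\mathsf h^2\le3\iota$. By (7), $\mathcal C_t-\theta^*$ lies in the symmetric convex body
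$$\mathcal K_t=\{\Delta:\|\Delta\|\le2R\sqrt H,\ F_{\pi_i}(\Delta)\le b\text{ for all }i<t\}.$$

If round $t$ does not stop, some $\Delta\in\mathcal K_t$ has $F_{\pi_t}(\Delta)>\zeta/(8L)$. Then $\Delta/(2D_0)\notin\mathcal K_{t+1}$. By separation, there is a linear functional $\lambda$ with $|\lambda|<\lambda(\Delta)/(2D_0)$ on $\mathcal K_{t+1}$. The set
$$\frac{\Delta}{2D_0}+\Big(1-\frac1{2D_0}\Big)\big(\mathcal K_t\cap\{\lambda\ge0\}\big)$$
and its negative are disjoint subsets of $\mathcal K_t\setminus\mathcal K_{t+1}$. Together they have at least half the volume of $\mathcal K_t$.

Every $\mathcal K_t$ contains the ball of radius $b/(2RL)$. So there are $\widetilde O(D_0)$ rounds, and we cap the procedure at that number. On stopping,
$$\max_\pi\mathsf h^2(P^\pi_{\theta^*},P^\pi_{\widehat\theta})\le\zeta.\tag{8}$$

For general $\theta^*$, moving it to a net point within distance $\kappa$ changes each trajectory law by at most $RL\kappa$ in total variation. The capped sample size is logarithmic in $1/\kappa$. An inverse-polynomial $\kappa$ therefore preserves (8), after rescaling $\zeta$ and $\delta$ by constants. Then $\iota=\widetilde O(D_0)$ and the total cost is $\widetilde O(H^6d^4/\zeta)$.

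**Linearization.** The first inequality of the lemma follows from (8). For the second, fix $\pi$. Let $W_j$ and $\widehat W_j$ be the expected values of $Y$ after a history of $j$ stages, when the remaining stages follow $\theta^*$ and $\widehat\theta$ respectively. Let $Q_j$ be the law of the first $j$ stages under $\widehat\theta$, and put $Q_j'=Q_{j-1}\otimes p_{\theta^*,j}$. Telescoping gives
$$v(\pi)-\widehat v(\pi)=\sum_j(Q'_j-Q_j)\widehat W_j+\sum_j(Q'_j-Q_j)(W_j-\widehat W_j).$$
The first sum is a known linear function of $\theta^*-\widehat\theta$. It defines $\varphi(\pi)$, and $\|\varphi(\pi)\|\le2RL$.

For the second sum put $f=W_j-\widehat W_j$, so that $|f|\le1$. By (6) and (8), $\mathsf h^2(Q_j',Q_j)\le4\zeta$. Also $|f|$ is at most the Hellinger distance between the two continuation laws, so (6) gives $Q_j(f^2)\le4\zeta$. The identity $a-b=(\sqrt a-\sqrt b)^2+2\sqrt b(\sqrt a-\sqrt b)$ and Cauchy–Schwarz yield $|(Q'_j-Q_j)f|\le12\zeta$. Summing over the $2H$ stages finishes the proof. ∎

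### B.2 Proof of Lemma 4.2

By Kiefer & Wolfowitz (1960), any $D$-dimensional function space on a finite set admits a distribution under which $\|f\|_\infty^2\le D\,\mathbb Ef^2$ for all its members. Let $\mu$ be the average of such distributions for $\mathcal F$ and $\mathcal U$. Let the vector $e(\pi)$ list an $L_2(\mu)$-orthonormal basis of $\mathcal U$, so that $\|e(\pi)\|^2\le2K$. Define
$$w=\mathbb E_\mu[ve],\qquad r=v-\langle e,w\rangle,\qquad\rho=\bar\alpha/(8\sqrt{2D}).$$
We record two facts.

- If $\|r\|_\mu\le\rho$, then $\|r\|_\infty\le\zeta+\sqrt{2D}(\rho+\zeta)\le\bar\alpha/4$, because $\mathrm{dist}(r,\mathcal F)\le\zeta$.
- If $\mathrm{dist}(v,\mathcal U)\le\zeta$, then $\|r\|_\infty\le(1+\sqrt{2K})\zeta\le\rho/4$.

Let $\widehat w$ be the average of $Ye(\pi)$ over $\widetilde O(K^2/\bar\alpha^2)$ pulls with $\pi\sim\mu$, where $Y$ is the observation. The bounded differences inequality gives $\|\widehat w-w\|\le\bar\alpha/(4\sqrt{2K})$ with probability $1-\delta/2$. A maximizer of $\langle e,\widehat w\rangle$ is then $\bar\alpha$-optimal whenever $\|r\|_\mu\le\rho$. So it suffices to reject when $\|r\|_\mu>\rho$ and accept when $\|r\|_\infty\le\rho/4$.

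**Testing one panel.** A panel consists of $K$ independent arms $\pi_i\sim\mu$. Let $Q=K^{-1}\sum_ir(\pi_i)^2$, and let $E$ have rows $e(\pi_i)/\sqrt K$. The matrix $E^\top E$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm at most $2$. The matrix Chernoff bound (Tropp, 2012) gives $\|E\|^2\le\lambda=C\log(2K/\delta')$ except with probability $\delta'$. On that event $Q\le4\lambda$, since $\|w\|\le1$. In all cases $Q\le6K$.

Fix such a panel. Pull a uniformly chosen member $\pi_I$ and an independent arm $\pi'\sim\mu$, observing $Y$ and $Y'$. With $\mathbf 1_I$ the $I$-th basis vector of $\mathbb R^K$, put
$$\xi=\sqrt K\,Y\mathbf 1_I-Y'Ee(\pi').$$
Then $\mathbb E\xi_i=r(\pi_i)/\sqrt K$ and $\mathrm{Cov}(\xi)\preceq(1+\lambda)I$. The inner product of two independent averages of $n$ copies of $\xi$ has mean $Q$ and variance at most
$$K(1+\lambda)^2/n^2+2(1+\lambda)Q/n .$$
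For $t\le4\lambda$, take $n=\lceil C\lambda\sqrt K/t\rceil$ and compare the inner product with $t/2$. Chebyshev's inequality and a majority vote distinguish $Q\ge t$ from $Q\le t/4$ with error $\delta'$. This costs $\widetilde O(\sqrt K/t)$ pulls.

**Combining scales.** We use Levin's work investment strategy (see Goldreich, 2017). Consider the levels $t_j=2^j\rho^2/4\le4\lambda$, $j\ge0$, and let $J$ be their number. If $\|r\|_\mu>\rho$, then
$$\rho^2<\mathbb EQ\le\rho^2/4+\sum_j2t_j\Pr(Q\ge t_j)+6K\delta'.$$
For $\delta'\le\rho^2/(24K)$, some level therefore has $\Pr(Q\ge t_j)\ge\rho^2/(4Jt_j)$.

At each level, test $\lceil4Jt_j\rho^{-2}\log(1/\delta')\rceil$ fresh panels, and reject if any test reports $Q\ge t_j$. If $\|r\|_\mu>\rho$, such a panel is drawn except with probability $\delta'$. If $\|r\|_\infty\le\rho/4$, every panel has $Q\le t_j/4$. An inverse-polynomial $\delta'$ makes the total error at most $\delta/2$. Each level costs $\widetilde O(\sqrt K/\rho^2)=\widetilde O(D\sqrt K/\bar\alpha^2)$ pulls. ∎

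### B.3 Proof of Theorem 5.2

Choose the confidence parameters so that all calls succeed with probability $1-\delta/2$. In Step 1 the linearization error is at most $\zeta/8$, so Lemma 4.2 applies. In Step 3, $\|\widetilde v-v\|_\infty\le\zeta/4$. Every output policy is therefore $\alpha$-optimal.

We may take each $B_h^*$ to have orthonormal columns. Let $B^\circ$ be the nearest net point. By the choice of mesh and the bound on $\varphi$, every task has $\mathrm{dist}(v,\mathcal U_{B^\circ})\le\zeta/4$. So $B^\circ$ is never deleted.

Call $B$ bad for the current task if $\mathrm{dist}(v,\mathcal U_B)>\zeta$. If at most half of the current set is bad, Step 2 draws a matrix sequence that is not bad, except with probability $\delta/(2M)$, and returns a policy. Step 3 deletes every bad $B$. Hence, outside an event of probability $\delta/2$, each execution of Step 3 halves the set. It is executed at most $\log_2|\mathcal B|=\widetilde O(dkH)$ times.

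Finally, $1/\zeta=O(dH^2/\alpha)$. Per task, Step 1 costs $\widetilde O(H^9d^5/\alpha)$ and Step 2 costs $\widetilde O(H^4(d\sqrt k+k^2)/\alpha^2)$. Each execution of Step 3 costs $\widetilde O(H^{10}d^6/\alpha^2)$. Adding these proves the theorem. ∎

## C PROOF OF THEOREM 5.4

**Construction.** Let $\mathcal G=[M]\times[d]\times[J]$ and $g^*=(m^*,i^*,j^*)$. In task $m$, the first action $i\in[d]$ leads to a state $(i,\omega)$ with $\omega$ uniform on $\{\pm1\}^J$. The second action $b\in\{\pm1\}$ leads to a good state with probability
$$\tfrac12+4\alpha\,b\,\omega_{j^*}\mathbf 1\{(m,i)=(m^*,i^*)\},$$
and to a bad state otherwise. The only nonzero reward is $1$ at the good state. Each $g=(m_g,i_g,j_g)$ specifies the optimal Q-functions of its own model, with ties broken toward a fixed action.

Bellman errors vanish at steps 1 and 3, where we use zero features and discrepancies. At step 2, the estimation policy draws $b$ uniformly, and the discrepancy is
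$$2\cdot\mathbf 1\{b=\pi_{m,g}(s)\}\big(Q_{m,2,g}(s,b)-\mathbf 1\{s'\text{ is good}\}\big).$$
After first action $i$, its mean is the Bellman error of $g$ under its own second action. This equals $4\alpha\mathbf 1\{(m,i)=(m_g,i_g),\,g\ne g^*\}$.

Definition 2.2 therefore holds with $X_{m,2}(f)$ the basis vector of the first action of $\pi_{m,f}$, with $B_2(g)$ the $i_g$-th basis vector, and with $v_{m,2}(g)=4\alpha\mathbf 1\{m=m_g,\,g\neq g^*\}$. Only $v$ depends on $g^*$.

**Lower bound.** Let $P_0$ be the reference model in which the good state always has probability $\frac12$. Some pair $(m,i)$ has at most $N/(Md)$ expected visits under $P_0$. Put $n=10N/(Md)$, and stop the learner just before it exceeds $n$ visits to this pair. Under $P_0$ it is stopped with probability at most $0.1$.

Let $g^*=(m,i,j)$ with $j$ uniform. The likelihood ratio of the stopped transcript is $\Lambda_j=\prod_t(1+8\alpha b_ty_t\omega_{t,j})$. The product runs over visits to the pair, and $y_t=\pm1$ records the outcome. Each visit draws a fresh $\omega$, so
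$$\mathbb E_0\Lambda_j\Lambda_{j'}=1\quad(j\ne j'),\qquad\mathbb E_0\Lambda_j^2\le e^{64\alpha^2n}.$$
Suppose $64\alpha^2n\le\frac12\log J$. Then the mixture over $j$ is within $J^{-1/4}$ of $P_0$ in total variation.

An $\alpha$-optimal policy for task $m$ must choose $i$ and satisfy $\mathbb E[b(\omega)\omega_j]\ge\frac34$. By Bessel's inequality, a policy does so for at most one $j$. So the events $\mathcal E_j$ that the learner finishes unstopped and is correct for $j$ are disjoint. By Cauchy–Schwarz, its success probability is at most
$$0.1+J^{-1/4}+\frac1J\sum_j\sqrt{\mathbb E_0\Lambda_j^2\cdot P_0(\mathcal E_j)}\le0.1+2J^{-1/4}<0.9 .$$
Thus $N\ge Md\log J/(1280\alpha^2)$. The theorem follows because $\log|\mathcal G|\le2\log J$. ∎
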